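\documentclass[11pt]{article}

\usepackage[margin=0.9in]{geometry}
\usepackage{amsthm, amsmath, amssymb, booktabs, parskip, hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\GL}{\mathrm{GL}}
\newcommand{\NN}{\mathcal{N}}
\DeclareMathOperator{\supp}{supp}

\title{Universal Approximation for Sparse FEONet:\\
A Short Proof via One Block Elimination and the Chain Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In this paper, we revisit the universal approximation theorem for the sparse finite element operator network of S.~Ko, J.~Kim, and D.~Shin (arXiv:2601.00672). It states that the invertible matrices with the sparsity pattern of a graph generate the general linear group exactly when the graph is connected, and that sparse networks then reproduce every invertible linear map on a compact set, exactly for ReLU and to any accuracy for a general activation. We give a short, self-contained proof of all three assertions. The first follows from four multiplications of a $2\times2$ block matrix, without commutators, paths, spanning trees, or a prior theorem on generators of $\GL_N(\R)$. The other two follow from a single formula, which exhibits the network as a difference quotient of one fixed map. No layerwise estimate is needed, and the activation only has to have a nonzero derivative at one point.
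\end{abstract}

\section{Introduction}

Operator networks learn the map from the data of a partial differential equation to its solution. The finite element operator network (FEONet) \cite{LKH} does so by predicting finite element coefficients. For a linear problem with system matrix $A$, its target is therefore the map $x\mapsto A^{-1}x$. To lower the cost on fine meshes, Ko, Kim, and Shin \cite{KKS} keep only the weights that join nearby nodes. Their main theoretical result is that such networks can still express every invertible linear map. It consists of an algebraic statement \cite[Theorem~4.8]{KKS} and two statements about networks \cite[Theorems~4.14 and~4.15]{KKS}.

The algebraic statement has a longer history. Factorization into matrices that are local with respect to a graph goes back to Tchuente \cite{Tch} and Gader \cite{Gad}. The proof in \cite{KKS} has two stages: it quotes the generation of $\GL_N(\R)$ by transvections and diagonal matrices, and then builds each transvection along a path by commutators. The commutators can be replaced by swaps along the path. Alternatively, one can start from the singular value decomposition and apply plane rotations along spanning trees. Both devices appear, for unitary matrices, in Brennen, O'Leary, and Bullock \cite[Section~II]{BOB}. Closest to our argument is the algorithm of Wu et al.\ \cite[Section~3.1]{Wu} over $\mathbb F_2$, which clears the row and column of a non-cut vertex by four tree traversals and then deletes the vertex. Each of these proofs has to describe how entries travel through the graph.

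The passage from a factorization to a network also follows an established pattern. For ReLU, large biases keep every neuron in its linear range; see, e.g., \cite{ANCA,CLKL}. For a general activation, a rescaled neuron approximates the identity, as in Kidger and Lyons \cite[Lemma~4.1]{KL}. Liu, Jiao, and Lim \cite{LJL} and Chen et al.\ \cite{CLKL} combine this fact with structured factorizations. One must then show that the approximation survives composition. This is done in \cite{KL} by an argument with uniform continuity and compactness, and in \cite{KKS} by tracking a radius, a scale, an amplification constant, and an error for each layer.

The contribution of this paper is to remove both kinds of bookkeeping. First, we let the induction hypothesis do the transport. If every invertible matrix on a set of vertices is already available, then a single multiplication collects a vector on that set at any chosen vertex, and only one edge of the graph has to be examined. Second, we observe that when all layers use the same scale, the interior scale factors cancel. The network is then $\delta^{-1}F(\delta x)$ for a map $F$ that does not depend on $\delta$, and its convergence is just the differentiability of $F$ at the origin. The same formula is exact for ReLU. The pivot step of Gaussian elimination, the rescaled neuron, and the principle that a network in its linear regime acts as the product of its weights are all well known. What we offer is a shorter proof built from them.

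We fix the notation in Section~\ref{sec:prelim} and write down the network in Section~\ref{sec:method}. The proofs are in Section~\ref{sec:theory}, and Section~\ref{sec:conclusion} summarizes what has been saved.

\section{Preliminaries}\label{sec:prelim}

This section recalls the setting of \cite{KKS}. Throughout, $G=(V,E)$ is a simple undirected graph on $V=\{1,\dots,N\}$. We write $e_1,\dots,e_N$ for the standard basis of $\R^N$, $\mathbf 1$ for the all-ones vector, and $\R^S$ for the span of $\{e_i:i\in S\}$. Scalar functions act on vectors componentwise.

\subsection{Sparse matrices and networks}

\begin{definition}[Sparse matrix]
A real $N\times N$ matrix $W$ is \emph{$G$-sparse} if $W_{ij}=0$ whenever $i\ne j$ and $\{i,j\}\notin E$. The subgroup of $\GL_N(\R)$ generated by the invertible $G$-sparse matrices is denoted by $H_G(\R)$.
\end{definition}

\begin{definition}[Sparse network]\label{def:net}
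Let $\sigma:\R\to\R$. A \emph{$G$-sparse $\sigma$-network} is a map
\[
\NN=A_{m+1}\circ\sigma\circ A_m\circ\cdots\circ\sigma\circ A_1,
\qquad A_\ell(z)=W^{(\ell)}z+b^{(\ell)},
\]
with $G$-sparse weights $W^{(\ell)}$ and biases $b^{(\ell)}\in\R^N$.
\end{definition}

Thus every layer has width $N$ and the output layer is affine, as in both approximation theorems of \cite{KKS}.

\subsection{The finite element graph}

Divide the unit square into a uniform grid of spacing $h=1/n$, $n\geq2$, and cut each cell along a diagonal. Let $\phi_p$ be the piecewise linear basis function of an interior node $p$. Set $\mathcal P^{(1)}_p=\supp\phi_p$, and let $\mathcal P_p^{(t+1)}$ be the union of those sets $\supp\phi_q$ that meet $\mathcal P_p^{(t)}$ in positive area. Fix a connectivity level $C\ge1$. The graph $G_h$ has the $N_h=(n-1)^2$ interior nodes as vertices, and $p\neq q$ are adjacent if $\supp\phi_q$ meets $\mathcal P_p^{(C)}$ in positive area. The admissible weights of the sparse FEONet are the $G_h$-sparse matrices.

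\section{Methodology: The Network as a Difference Quotient}\label{sec:method}

Let $M_1,\dots,M_m$ be $G$-sparse, and suppose that $\sigma$ has a derivative $a=\sigma'(t_0)\ne0$ at some point $t_0$. For $\delta>0$, define
\begin{equation}\label{eq:net}
\psi(t)=\frac{\sigma(t_0+t)-\sigma(t_0)}{a},\qquad
F=\psi\circ M_m\circ\cdots\circ\psi\circ M_1,\qquad
\NN_\delta(x)=\frac{F(\delta x)}{\delta}.
\end{equation}
Then $\NN_\delta$ is a $G$-sparse $\sigma$-network. Indeed, it has the form in Definition~\ref{def:net} with
\begin{align*}
A_1(z)&=\delta M_1z+t_0\mathbf 1,\\
A_\ell(z)&=a^{-1}M_\ell\bigl(z-\sigma(t_0)\mathbf 1\bigr)+t_0\mathbf 1\qquad(2\le\ell\le m),\\
A_{m+1}(z)&=(a\delta)^{-1}\bigl(z-\sigma(t_0)\mathbf 1\bigr),
\end{align*}
and each weight is a scalar multiple of some $M_\ell$ or of the identity.

\section{Theoretical Analysis}\label{sec:theory}

We first produce the factors $M_\ell$, and then show that \eqref{eq:net} gives both approximation theorems.

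\subsection{Sparse factorization}

The following is \cite[Theorem~4.8]{KKS}. Since the inverse of a sparse matrix need not be sparse, we also state the product form that the networks require.

\begin{theorem}\label{thm:factor}
We have $H_G(\R)=\GL_N(\R)$ if and only if $G$ is connected. In that case, every $M\in\GL_N(\R)$ is a product $M_m\cdots M_1$ of invertible $G$-sparse matrices.
\end{theorem}

\begin{proof}
Suppose that $G$ has a connected component $S\ne V$. Every invertible $G$-sparse matrix maps $\R^S$ onto itself, and hence so does every element of $H_G(\R)$. The permutation matrix that exchanges a vertex in $S$ with a vertex outside $S$ does not, so $H_G(\R)\ne\GL_N(\R)$.

Now let $G$ be connected. For $S\subseteq V$, let $\GL(S)$ be the group of invertible matrices that agree with the identity outside the block $S\times S$. Let $\Gamma$ be the set of finite products of matrices from the groups $\GL(\{v\})$, $v\in V$, and $\GL(\{u,v\})$, $\{u,v\}\in E$. These factors are $G$-sparse, and their inverses are factors of the same kind, so $\Gamma$ is a group. It suffices to show that $\GL(V)\subseteq\Gamma$.

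Choose a maximal nonempty set $S$ with $\GL(S)\subseteq\Gamma$; a single vertex has this property. If $S\neq V$, then some edge $\{u,v\}$ has $u\in S$ and $v\notin S$. Take any $M\in\GL(S\cup\{v\})$ and reduce it as follows, where the blocks are indexed by $S$ and $v$:
\[
M\ \xrightarrow{\ 1\ }\
\begin{pmatrix} * & \beta e_u\\ * & d\end{pmatrix}
\ \xrightarrow{\ 2\ }\
\begin{pmatrix} * & 0\\ * & 1\end{pmatrix}
\ \xrightarrow{\ 3\ }\
\begin{pmatrix} * & 0\\ \gamma e_u^{T} & 1\end{pmatrix}
\ \xrightarrow{\ 4\ }\
\begin{pmatrix} * & 0\\ 0 & 1\end{pmatrix}.
\]
\begin{enumerate}
\item Multiply on the left by an element of $\GL(S)$ that sends the upper right block, a vector in $\R^S$, to a multiple of $e_u$.
\item Multiply on the left by an element of $\GL(\{u,v\})$ that sends $\beta e_u+de_v$ to $e_v$. This is possible because a column of an invertible matrix is nonzero.
\item Multiply on the right by an element of $\GL(S)$ that sends the lower left block to a multiple of $e_u^T$. Column $v$ does not change.
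\item Subtract $\gamma$ times column $v$ from column $u$, that is, multiply on the right by $I-\gamma e_ve_u^T\in\GL(\{u,v\})$.
\end{enumerate}
All four multipliers lie in $\Gamma$, and the final matrix lies in $\GL(S)\subseteq\Gamma$. Hence $M\in\Gamma$. This gives $\GL(S\cup\{v\})\subseteq\Gamma$, contrary to maximality. Therefore $S=V$.
\end{proof}

The next observation shows that the theorem, and everything below, applies to $G=G_h$ and $N=N_h$.

\begin{lemma}\label{lem:mesh}
The graph $G_h$ is connected.
\end{lemma}

\begin{proof}
If two interior nodes $p,q$ are consecutive on a grid line, then they are vertices of a common triangle. This triangle lies in $\supp\phi_q$ and in $\supp\phi_p\subseteq\mathcal P_p^{(C)}$, so $p$ and $q$ are adjacent. Any two interior nodes are joined by such horizontal and vertical steps.
\end{proof}

\subsection{Universal approximation theorem}

In view of Lemma~\ref{lem:mesh}, the next two results contain \cite[Theorems~4.14 and~4.15]{KKS}. In both proofs, we write $M=M_m\cdots M_1$ by Theorem~\ref{thm:factor} and define $\psi$, $F$, and $\NN_\delta$ by \eqref{eq:net}.

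\begin{theorem}[ReLU activation]\label{thm:relu}
Let $G$ be connected, $M\in\GL_N(\R)$, and $K\subset\R^N$ nonempty and compact. Then some $G$-sparse ReLU network $\NN$ satisfies $\NN(x)=Mx$ for all $x\in K$.
\end{theorem}

\begin{proof}
Take $t_0=1$, so that $\psi(t)=\max\{t,-1\}$ is the identity near $0$. The maps $M_\ell$ are continuous and fix the origin, so $F(y)=My$ for all $y$ in a neighborhood of the origin. For small $\delta$ this neighborhood contains $\delta K$, and then $\NN_\delta(x)=Mx$ on $K$.
\end{proof}

For a general activation, $F$ agrees with $M$ only to first order, and this is enough.

\begin{theorem}[General activation]\label{thm:general}
Let $G$, $M$, and $K$ be as in Theorem~\ref{thm:relu}, and let $\sigma:\R\to\R$ be differentiable at a point $t_0$ with $\sigma'(t_0)\ne0$. Then, for every $\varepsilon>0$, some $G$-sparse $\sigma$-network $\NN$ satisfies
\[
\sup_{x\in K}\|\NN(x)-Mx\|_\infty<\varepsilon .
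\]
\end{theorem}

\begin{proof}
Since $\psi(0)=0$ and $\psi'(0)=1$, each map $\psi\circ M_\ell$ fixes the origin and has derivative $M_\ell$ there. By the chain rule, $F(y)=My+o(\|y\|_\infty)$ as $y\to0$. Since $K$ is bounded,
\[
\sup_{x\in K}\|\NN_\delta(x)-Mx\|_\infty
=\frac1\delta\,\sup_{y\in\delta K}\|F(y)-My\|_\infty
=\frac{o(\delta)}{\delta}\longrightarrow0
\qquad\text{as }\delta\to0 .\qedhere
\]
\end{proof}

\begin{remark}
Only the chain rule at a single point is used. It is the one-line fact that $f(y)=Py+o(\|y\|)$ and $g(y)=Qy+o(\|y\|)$ imply $g(f(y))=Qf(y)+o(\|f(y)\|)=QPy+o(\|y\|)$. This is why the hypothesis of \cite{KKS} that $\sigma$ is $C^1$ near $t_0$ can be dropped.
\end{remark}

\begin{remark}
Theorems~\ref{thm:relu} and~\ref{thm:general} also hold for singular $M$. Write $M=PDQ$ with $P,Q$ invertible and $D$ diagonal. Since $D$ is $G$-sparse, Theorem~\ref{thm:factor} shows that $M$ is a product of $G$-sparse matrices, and the two proofs use nothing else about $M$.
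\end{remark}

\section{Concluding Remarks}\label{sec:conclusion}

We have proved the universal approximation theorem of \cite{KKS} in full, under a weaker assumption on the activation. The only tools are the chain rule and the fact that an invertible matrix can send a given nonzero vector to any other. Table~\ref{tab:compare} lists what they replace. In particular, the generation of $\GL_N(\R)$ by matrices acting on at most two coordinates is now a consequence of the proof and no longer its starting point. The comparison covers the arguments described in the introduction. We cite \cite{Gad,Tch} for priority on the factorization, but have not been able to consult their proofs.

\begin{table}[h]
\centering
\caption{Ingredients of the earlier proofs and of the present one.}
\label{tab:compare}
\smallskip
\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{@{}p{0.17\textwidth}p{0.48\textwidth}p{0.28\textwidth}@{}}
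\toprule
\textbf{Step} & \textbf{Earlier proofs} & \textbf{This paper}\\
\midrule
Factorization & Reduction to elementary matrices or rotations, together with commutators \cite{KKS}, swaps \cite{BOB}, or tree traversals \cite{BOB,Wu} & One block reduction at one edge\\
ReLU & A separate construction, with biases chosen layer by layer and then corrected \cite{CLKL,KKS} & $F=M$ near $0$ in \eqref{eq:net}\\
General $\sigma$ & Approximation of the identity, followed by composition of uniform limits \cite{KL} or an error recursion \cite{KKS} & $DF(0)=M$ in \eqref{eq:net}\\
\bottomrule
\end{tabular}
\end{table}

Like the original, our proof places no restriction on the depth, whereas the experiments in \cite{KKS} succeed with five hidden layers. A natural next step is to explain this by using properties of the particular matrix $A^{-1}$ beyond its invertibility.

\end{document}
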